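# OPTIMAL INSTALLATION AND CONVERSION OF EQUIPMENT CAN BE CHAOTIC WITH TWO TYPES AND NON-COMPUTABLE WITH SEVERAL

Claude

*Autonomous unpublished manuscript*

**Abstract** A firm meets linearly growing demands for several types of equipment by installing capacity and converting it between types. Time is continuous, the horizon is infinite, and the costs are concave, stationary and discounted. With one type a constant installation cycle is optimal. We show that no comparable law holds with two. For every Lipschitz map of an interval into itself, there is a two-type instance whose unique optimal policy iterates that map. The costs are specially constructed and one demand rate is small. Chaotic policies arise in this way however mild the discounting per cycle. We then consider fixed-charge-plus-linear installation costs and linear conversion costs, with rational data apart from logarithms in the fixed charges. With sufficiently many types, there is such an instance which has optimal policies but no computable one.

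## 1. Introduction

Suppose that the demand for one type of equipment grows linearly and that installation costs show economies of scale. Manne [9] showed that it is optimal to install equal amounts at equal intervals, since the firm faces the same future whenever its capacity runs out.

Kalotay [6] took up the infinite horizon problem for two related types, one general-purpose and one specialized. He obtained lower bounds, and conditions under which the specialized type is ever used. Erlenkotter [3] treated that problem by dynamic programming. Fong [4] formulated a model with several types which can be converted into one another at concave cost. He solved its finite horizon, discrete time version by a recursion that simplifies when demand is linear. Further algorithms are given in [7], and the field is surveyed in [8]. For a single location there are also turnpike and planning horizon theorems [1], [13].

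The finite horizon recursions leave open whether anything of Manne's law survives when types are related. One might expect that under steady growth and stationary costs the optimal policy settles into a repeating pattern, or at least that it can always be generated by some finite rule. We show that both expectations are false in the conversion model of [4], taken in continuous time over an infinite horizon.

Theorem 1 concerns two types. Any Lipschitz self-map of an interval is the law of motion of the unique optimal policy for suitable concave costs and demand rates. The only condition linking the map to the discount factor $\beta$ per cycle is that its upward slopes are bounded by a number less than $1/\beta$. Chaos therefore occurs for $\beta$ arbitrarily close to one.

Theorem 2 concerns a large but fixed number of types, with fixed-charge-plus-linear costs. Here all optimal policies may be non-computable, and the analogue of Kalotay's question, whether a given type is ever used, is undecidable.

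The closest precedent for Theorem 1 is the indeterminacy theorem of Boldrin and Montrucchio [2] for optimal growth. Chaos under mild discounting was obtained in that setting in [12]. We borrow from [2] the idea of choosing the value function first. There, however, one is free to design a return function of both the present and the next state. Our costs depend only on the size of a single operation and must be concave, and with one type such costs give nothing but the constant cycle. The proof of Theorem 2 stores counters as multiples of an irrational number, an idea used by Miller [11] for timed automata.

The problem is formulated in §2. Two types are treated in §3 and several types in §4. A numerical example is given in §5.

## 2. Problem Formulation

### 2.1. Statement of problem

There are $n$ types of equipment. The demand for type $i$ at time $t\ge0$ is $r_it$, where $r_i\ge0$, and it must be met without backlogging. Capacity does not wear out, and idle capacity costs nothing to hold. The firm may install or convert capacity at any time, and it minimizes the present value of its costs. The unit of time is chosen so that the discount rate is one.

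### 2.2. Mathematical formulation

Define

- $X_i(t)$ = the amount of type $i$ installed up to time $t$;
- $Y_{ij}(t)$ = the amount converted from type $i$ to type $j$ up to time $t$;
- $I_i^0$ = the initial capacity of type $i$;
- $C_i(\cdot)$, $H_{ij}(\cdot)$ = the installation and conversion cost functions.

A *policy* consists of non-decreasing, right-continuous functions $X_i$, $Y_{ij}$, zero before time 0, such that

$$I_i^0+X_i(t)+\sum_{j\ne i}\big(Y_{ji}(t)-Y_{ij}(t)\big)\ \ge\ r_it\qquad\text{for all } i \text{ and } t\ge0. \tag{1}$$

The cost functions are concave, non-decreasing and zero at zero. A jump of size $q$ in $X_i$ at time $t$ costs $e^{-t}C_i(q)$, and similarly for $Y_{ij}$.

Only two kinds of cost function will occur. If there is a positive fixed charge, that is, a positive limit at $0+$, the activity takes place in jumps only. If the cost is linear, the activity may also run continuously, and each unit is discounted from the time at which it is used.

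## 3. Two Types of Equipment

**Theorem 1.** *Let $0<\beta<1$. Let $f:[0,1]\to[0,1]$ be Lipschitz, with $f'\le\Lambda$ almost everywhere for some $\Lambda<1/\beta$. For every sufficiently small $\delta>0$ there is an instance with $n=2$, $r_1=1-\delta^3$ and $r_2=\delta^3$ which has the following properties.*

*(a) Each cost function is concave and increasing, has a positive fixed charge, and is continuously differentiable on $(0,\infty)$. It is within a factor $1+O(\delta)$ of a fixed-charge-plus-linear function.*

*(b) For each $z_0\in[0,1]$, the problem with $I_1^0=0$ and $I_2^0=\delta^4z_0$ has exactly one optimal policy. This policy alternates installations of type 1 with conversions to type 2. The idle capacity of type 2 just before installation number $k=0,1,\dots$ is $\delta^4z_k$, where*

$$z_{k+1}=f(z_k).$$

*(c) The size of installation $k$ is a continuous, strictly decreasing function of $z_k$. The discount factor between successive installations is $\beta+O(\delta)$.*

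Every Lipschitz map satisfies the hypothesis for some $\beta$. The case $z_0=0$ is that of zero initial capacities.

Throughout this section $\nu=\delta^3$, $\mu=1-\nu$ and $\ell=\ln(1/\beta)$. The letter $\kappa$ denotes a positive constant which may change from line to line. Constants, and the estimates $O(\cdot)$ and $o(\cdot)$ as $\delta\to0$, depend only on $\beta$, $\Lambda$ and the Lipschitz constant $\Lambda_0$ of $f$.

### 3.1. States and operations

Let $T_i$ be the present capacity of type $i$ divided by $r_i$. This is the time at which type $i$ will run out. The *state* is $(T_1,T_2)$. Put $d=T_1-T_2$, $S=\mu T_1+\nu T_2$, and

$$\xi=e^{-T_1}=e^{-S-\nu d},\qquad \eta=e^{-T_2}=e^{-S+\mu d}.$$

There are four operations.

- An *installation of length $x$* installs $\mu x$ units of type 1. It adds $x$ to $T_1$, and so takes $(S,d)$ to $(S+\mu x,d+x)$. Its cost is written $C(x)$.
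- A *conversion of length $v$* converts $\mu\nu v$ units from type 1 to type 2. It subtracts $\nu v$ from $T_1$ and adds $\mu v$ to $T_2$, and so takes $(S,d)$ to $(S,d-v)$. Its cost is written $H(v)$.
- Installing $q$ units of type 2, or converting $q$ units from type 2 to type 1, is given the cost $3+q$.

The *charge* of an operation is its cost multiplied by $\max(\xi,\eta)$, evaluated just before the operation. For a given state, let $V$ be the infimum of the total charge over all sequences of operations along which $T_1,T_2\to\infty$. No other constraint is imposed on these sequences. Then

$$V=\inf\{\text{charge}+V_{\rm next}\}, \tag{2}$$

where the infimum is over the first operation.

**Lemma 1.** *Every policy costs at least $V$. If a policy costs exactly $V$, each of its operations attains the infimum in (2) and is performed at time $\min(T_1,T_2)$.*

*Proof:* All four costs will have positive fixed charges, so a policy of finite cost has finitely many jumps in any bounded interval. Opposite conversions at one instant can be cancelled against each other at a strict saving, so assume there are none.

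List the operations in order of time, placing installations first at each instant. By (1), an operation at time $t$ has $t\le\min(T_1,T_2)$ just before it. Hence $T_1,T_2\to\infty$. Also the discounted cost of the operation is at least its charge, with equality only if $t=\min(T_1,T_2)$. Both claims follow. ∎

### 3.2. Construction of the costs

We first construct a candidate $W=e^{-S}U(d)$ for the value function. Suppose $\Phi$ and $b$ are Lipschitz functions on an interval, with

$$b'=-e^{-\mu d}(\Phi'+\nu\Phi)\quad\text{almost everywhere}, \tag{3}$$

and put $U=\Phi+e^{\mu d}b$. Then $U'=\mu e^{\mu d}b-\nu\Phi$, so $U$ is continuously differentiable and

$$U'+\nu U=e^{\mu d}b,\qquad \mu U-U'=\Phi,\qquad W=e^{\nu d}\Phi\,\xi+b\,\eta. \tag{4}$$

An installation lowers $W$ by $\xi G_1(d,x)$ and a conversion lowers it by $\eta G_2(d,v)$, where

$$G_1(d,x)=e^{\nu d}\big[U(d)-e^{-\mu x}U(d+x)\big],\qquad G_2(d,v)=e^{-\mu d}\big[U(d)-U(d-v)\big].$$

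If (3) holds near both the old and the new value of $d$, then (4) gives

$$\partial_dG_1=e^{d}\big[b(d)-b(d+x)\big],\qquad \partial_dG_2=e^{-\mu d}\big[\Phi(d-v)-\Phi(d)\big]. \tag{5}$$

We shall arrange that the desired installations preserve $b$ and the desired conversions preserve $\Phi$.

Let $F(d)=-\delta f(-d/\delta)$ on $[-\delta,0]$, and extend $F$ continuously by a constant on each side. Fix $c\in(0,1)$ so small that $(1-c)/\beta-c\Lambda_0>1$. We define $W$ on three intervals of values of $d$.

*Near $0$.* On $J_0=[-\sqrt\delta,\sqrt\delta]$ put $\Phi(d)=e^{-\nu cd}$, and define $b$ by (3) with $b(0)=1$. Thus

$$b'(d)=-\nu(1-c)e^{-\mu d}\Phi(d). \tag{6}$$

*Near $\ell$.* Let $\psi$ be the solution on $J_0$ of

$$\psi'=cF'+(1-c)\exp\big(\mu(\psi-d)+\nu c(F-d)\big),\qquad \psi(0)=\ell. \tag{7}$$

For $\psi-cF$ this is a separable equation with continuous coefficients. The solution exists on $J_0$ for small $\delta$, and the exponential in (7) is $1/\beta+o(1)$. Define

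$$x(d)=\psi(d)-d,\qquad v(d)=\psi(d)-F(d).$$

Then

$$x'=cF'+(1-c)/\beta-1+o(1),\qquad v'=(1-c)\big(1/\beta-F'+o(1)\big).$$

By the choice of $c$ and the hypothesis on $f$,

$$\kappa\le x'\le1/\kappa,\qquad \kappa\le v'\le1/\kappa. \tag{8}$$

In particular $\psi'>1$, so $J_1=\psi(J_0)$ contains $\ell+J_0$. On $J_1$ define

$$b(\psi(d))=b(d),\qquad \Phi(\psi(d))=\Phi(F(d)). \tag{9}$$

Written in the parameter $d$, condition (3) on $J_1$ reads

$$b'(d)=-\nu e^{-\mu\psi}\Phi(F)(\psi'-cF').$$

This holds by (6) and (7).

*Near $-\ell$.* On $J_{-1}=-\ell+J_0$ we define $W$ directly by the first line of (10) below, where $\gamma=(1+\beta)/2$. The other two lines follow from (4), (6) and (9).

$$W=\begin{cases}(1-\nu\ell\gamma)\,\xi+\eta, & d\in J_{-1},\\ \xi+\eta+o(\nu)(\xi+\eta), & d\in J_0,\\ (1+\nu\ell)\,\xi+\eta+o(\nu)(\xi+\eta), & d\in J_1.\end{cases} \tag{10}$$

Let $J=J_{-1}\cup J_0\cup J_1$. For $d\in J$ the ratio $\xi/\eta$ lies between two positive constants.

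Now define functions on the intervals $x(J_0)$ and $v(J_0)$ by

$$\tilde C(x(d))=G_1(d,x(d)),\qquad \tilde H(v(d))=G_2(\psi(d),v(d)). \tag{11}$$

**Lemma 2.** *$\tilde C$ and $\tilde H$ are continuously differentiable, increasing and concave. At a point $s$ of its domain, each has value $1-e^{-\mu s}+o(\nu)$ and derivative $e^{-s}+O(\nu)$.*

*Proof:* Write $x=x(d)$, $v=v(d)$ and $F=F(d)$. By (9),

$$\tilde C(x)=e^{\nu d}\big[\Phi(d)-e^{-\mu x}\Phi(F)\big],\qquad \tilde H(v)=b(d)-e^{-\mu v}b(F).$$

This gives the stated values. By (5) and (9), $\partial_dG_1$ and $\partial_dG_2$ vanish at the points used in (11). Hence $\tilde C'=\partial_xG_1$ and $\tilde H'=\partial_vG_2$, that is,

$$\tilde C'(x)=e^{-\mu x}\big[e^{\nu d}\Phi(F)\big],\qquad \tilde H'(v)=e^{-\mu v}\big[\mu b(F)-\nu e^{-\mu F}\Phi(F)\big].$$

Each bracket is $1+O(\nu)$ and has Lipschitz constant $O(\nu)$ in $d$. By (8) the same is true in the variables $x$ and $v$. Both derivatives are therefore positive and decreasing. ∎

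Let $C=\tilde C$ on the interval $x([-\delta,0])$ and $H=\tilde H$ on the interval $v([-\delta,0])$. We call these intervals the *windows*. Extend $C$ and $H$ to $(0,\infty)$ by their tangents at the ends of the windows, and put $C(0)=H(0)=0$.

The windows lie within $O(\delta)$ of $\ell$. Hence both functions equal

$$(1+O(\delta))\,(1-\beta-\beta\ell+\beta s)\qquad\text{for } s>0.$$

Since $e^\ell>1+\ell$, the fixed charges are positive. This proves part (a) of the theorem. By concavity, $C\ge\tilde C$ and $H\ge\tilde H$ wherever the latter are defined.

### 3.3. The cost of deviating

Choose a constant $M$ such that $[\ell-M\delta,\ell+M\delta]$ contains every point within $\delta$ of either window. Call an operation *ordinary* if its length lies in this interval and it is either an installation from $d\in J_{-1}\cup J_0$ or a conversion from $d\in J_0\cup J_1$.

**Lemma 3.** *At every state, $V\ge(1-O(\nu))(\xi+\eta)$. If $d\in J$, every operation that is not ordinary has $\text{charge}+V_{\rm next}>W$.*

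*Proof:* Let $g(s)=C(s)-(1-e^{-s})$. On the window, $g$ and $g'$ are $O(\nu)$. Outside it, $g''=e^{-s}$. Since $\nu=\delta^3$, it follows that $g\ge-O(\nu)$ everywhere, and that $g\ge\kappa\delta^2$ at distance at least $\delta$ from the window. The same holds for $H$. So for a large constant $M'$, both $C(s)$ and $H(s)$ are at least $(1-M'\nu)(1-e^{-s})$ for all $s$.

Put $W_*=(1-M'\nu)(\xi+\eta)$. An installation lowers $\xi+\eta$ by $\xi(1-e^{-x})$. A conversion lowers it by at most $\eta(1-e^{-v})$. The other two operations have charge at least $\frac32(\xi+\eta)$. Thus no operation lowers $W_*$ by more than its charge. As $W_*\to0$ along every admissible sequence, $V\ge W_*$.

Now let $d\in J$ and consider an operation that is not ordinary. We claim that its charge exceeds the fall in $W_*$ by at least $\kappa\delta^2(\xi+\eta)$.

- For the two operations of cost $3+q$ this is immediate.
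- For a length outside $[\ell-M\delta,\ell+M\delta]$ it follows from the bound on $g$.
- For an installation from $J_1$ or a conversion from $J_{-1}$, the charge exceeds $\xi C$ or $\eta H$ respectively by at least $|\xi-\eta|$ times the fixed charge. This is at least $\kappa(\xi+\eta)$.

By (10), $W-W_*=O(\delta^3)(\xi+\eta)$, and the second statement follows. ∎

Define the *loss* of an operation to be $(\text{charge}+W_{\rm next}-W)/(\xi+\eta)$.

**Lemma 4.** *An ordinary operation that begins and ends in $J$ has loss at least*

*(i) $\kappa\nu(x-x(d))^2$, if it is an installation of length $x$ from $d\in J_0$;*

*(ii) $\kappa\nu(v-v(d))^2$, if it is a conversion of length $v$ from $\psi(d)\in J_1$;*

*(iii) $\kappa\nu$, in the remaining two cases.*

*Proof:* By (8), every ordinary length lies in both $x(J_0)$ and $v(J_0)$.

(i) Write $x=x(p)$. For $u$ between $p$ and $d$ we have $u+x\in J_1$, and by (5) and (9),

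$$\partial_dG_1(u,x)=e^{u}\big[b(u+x(u))-b(u+x(p))\big].$$

By (6) and (9), $b$ has slope at most $-\kappa\nu$ on $J_1$. By (8), the derivative therefore has the sign of $p-u$ and magnitude at least $\kappa\nu|u-p|$. Integrating gives

$$\tilde C(x)-G_1(d,x)\ \ge\ \kappa\nu(d-p)^2\ \ge\ \kappa\nu(x-x(d))^2.$$

The charge is at least $\xi\tilde C(x)$, so (i) follows.

(ii) Write $v=v(p)$. For $u$ between $p$ and $d$ we have $\psi(u)-v\in J_0$, and

$$\partial_dG_2(\psi(u),v)=e^{-\mu\psi(u)}\big[\Phi\big(F(u)+v(u)-v(p)\big)-\Phi(F(u))\big].$$

On $J_0$ the function $\Phi$ has slope at most $-\kappa\nu$. So this derivative also has the sign of $p-u$ and magnitude at least $\kappa\nu|u-p|$. We conclude as in (i).

(iii) We use (10) and Lemma 2, and omit errors of size $o(\nu)(\xi+\eta)$.

An installation from $J_{-1}$ lowers $W$ by $\xi(1-e^{-x}-\nu\ell\gamma)$. Its charge is at least $\xi(1-e^{-\mu x})=\xi(1-e^{-x}-\nu\ell\beta)$.

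A conversion from $J_0$ lowers $W$ by $\eta(1-e^{-\mu v})-\nu\ell(1-\gamma)\xi$. Its charge is at least $\eta(1-e^{-\mu v})$.

Since $\beta<\gamma<1$, both losses are at least $\kappa\nu$. ∎

### 3.4. Proof of Theorem 1

*The prescribed policy.* From a state with $d\in[-\delta,0]$, install length $x(d)$ at time $T_1$, and then convert length $v(d)$ at time $T_2$. This takes $d$ to $\psi(d)$ and then to $F(d)\in[-\delta,0]$. Repeat forever.

The conversion is feasible because $\nu v(d)<\psi(d)$. By (11), the discounted cost of each operation equals the fall in $W$. The policy therefore costs exactly $W$.

With $d=-\delta z$, the idle capacity of type 2 at time $T_1$ is $\nu\delta z=\delta^4z$. The installation has size $\mu x(-\delta z)$, and the next one follows after a time $x(d)-\nu v(d)=\ell+O(\delta)$. So this policy behaves as stated in (b) and (c). It remains to show that it is the only optimal policy.

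*Step 1: $W$ is nearly a lower bound.* For $\rho\le\sqrt\delta$, let $\Delta(\rho)$ be the supremum of $\max(W-V,0)/(\xi+\eta)$ over states with $d$ within $\rho$ of $\{-\ell,0,\ell\}$. By Lemma 3 and (10), $\Delta(\sqrt\delta)=O(\nu)$.

An ordinary operation increases the distance of $d$ from $\{-\ell,0,\ell\}$ by at most $M\delta$. It multiplies $\xi+\eta$ by at most $(1+\beta)/2+o(1)$, which is less than $\theta=(3+\beta)/4<1$. Its loss is non-negative by Lemma 4, and the other operations are covered by Lemma 3. Hence (2) gives

$$\Delta(\rho)\le\theta\,\Delta(\rho+M\delta)\qquad\text{whenever }\rho+M\delta\le\sqrt\delta.$$

If $\rho=O(\delta)$, this inequality can be applied $\kappa/\sqrt\delta$ times. Therefore

$$\Delta(\rho)\le O(\nu)\,\theta^{\kappa/\sqrt\delta}=o(\nu\delta^2). \tag{12}$$

*Step 2: $W$ is exactly a lower bound.* Let $N=[-2\delta,\delta]\cup\psi([-3\delta,2\delta])$, and consider an ordinary operation that leaves $N$.

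In case (i) of Lemma 4 it lands at distance at least $\delta$ from $\psi(d)$, since $\psi'>1$. In case (ii) it lands at distance at least $\delta$ from $F(d)$. These distances are $|x-x(d)|$ and $|v-v(d)|$. In all three cases, then, the loss is at least $\kappa\nu\delta^2$. By (12), such an operation has $\text{charge}+V_{\rm next}>W$.

Let $\Delta_N$ be the supremum of $\max(W-V,0)/(\xi+\eta)$ over states with $d\in N$. Only ordinary operations that stay in $N$ can contribute to it, so (2) gives $\Delta_N\le\theta\Delta_N$. Thus $V\ge W$ on $N$. By Lemma 1 the prescribed policy is optimal, and $V=W$ at every state which it visits.

*Step 3: uniqueness.* At such a state, every operation other than the prescribed one has $\text{charge}+V_{\rm next}>W$. If it is not ordinary, this is Lemma 3. If it is ordinary and leaves $N$, it was shown in Step 2. Otherwise it has positive loss by Lemma 4, and $V_{\rm next}\ge W_{\rm next}$. By Lemma 1, an optimal policy must therefore perform the prescribed operations at the prescribed times. ∎

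### 3.5. Remarks

The optimal policy replenishes a type only when its idle capacity is zero, in agreement with the extreme point properties of [4]. The variable $z_k$ is the continuous counterpart of the one-dimensional state used there for $n=2$. Theorem 1 shows that this state can follow any Lipschitz law.

The construction needs a small ratio $r_2/r_1$, and the installation sizes fluctuate by a relative amount of order $\delta$. We do not claim that the dynamics persist when the costs are perturbed.

## 4. Several Types with Fixed Charges

In §3 the complexity of the policy came from the curvature of the costs. With more types no curvature is needed. The notation of §3 is not used again.

Call an instance *elementary* if the following conditions hold.

- The initial capacities are zero, and each $r_i$ is 0 or 1.
- Conversion costs are linear, and each installation cost is a fixed charge (possibly zero) plus a linear term.
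- Unit costs are positive rationals, and each fixed charge has the form $a-\ln a'$ with $a$ and $a'$ rational.

Call a policy *computable* if some algorithm lists those of its installations that bear a fixed charge, giving the type of each and its time to within one unit.

**Theorem 2.** *(a) There is an elementary instance which has optimal policies, none of which is computable.*

*(b) There is a number $n$ for which no algorithm decides the following question: given an elementary instance with $n$ types that has an optimal policy, does some optimal policy ever install type 1? This holds even when all optimal policies incur the same fixed charges at the same times.*

### 4.1. Perfect schedules

Divide the types into *suppliers* $s$, with $r_s=0$, and *clients* $j$, with $r_j=1$. Certain clients are designated as *tracks*. For each pair fix a *life* $L_{sj}\ge0$ with $e^{L_{sj}}$ rational, in such a way that each supplier has some positive life. Let $B$ be an integer with $B\ge e^{L_{sj}}$ for all $s,j$. The costs are as follows.

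- Supplier $s$ is installed at unit cost 1, with fixed charge $A_s=\sum_j(e^{L_{sj}}-1-L_{sj})>0$.
- Client $j$ is installed without fixed charge at unit cost $c_j$, where $c_j=4B$ for tracks and $c_j=3B$ otherwise.
- Conversion from supplier $s$ to client $j$ has unit cost $h_{sj}=3B-e^{L_{sj}}$. Every other conversion has unit cost $4B$.

This instance is elementary.

The *schedule* of a policy of finite cost is the set of pairs $(s,\tau)$ such that supplier $s$ is installed at time $\tau$. It is finite in every bounded time interval. Such a set is *perfect* if for every client $j$ the intervals $[\tau,\tau+L_{sj})$ are pairwise disjoint, and for every track they also cover $[0,\infty)$.

**Lemma 5.** *If a perfect schedule exists, then the schedules of optimal policies are exactly the perfect schedules.*

*Proof:* We use the usual duality argument for uncapacitated flows. Given a schedule, define prices

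$$p_s(t)=\min\Big(4B,\ \min_{(s,\tau):\,\tau\le t}e^{t-\tau}\Big),\qquad p_j(t)=\min\Big(c_j,\ \min_s\big(p_s(t)+h_{sj}\big)\Big).$$

Each function $\pi_i(t)=e^{-t}p_i(t)$ is non-negative and non-increasing. Under this schedule, a unit of type $i$ installed at time $t$ costs at least $\pi_i(t)$. A unit converted from $i$ to $j$ costs at least $\pi_j(t)-\pi_i(t)$.

The variable cost up to time $T$ is therefore at least $\sum_i\int_{[0,T]}\pi_i\,dZ_i$, where $Z_i$ is the left side of (1). Now $\pi_i$ is a non-negative mixture of indicators of initial intervals, and $Z_i(t)\ge r_it$. So each integral is at least $r_i\int_0^T\pi_i\,dt$. Hence the policy costs at least

$$\sum_{(s,\tau)}A_se^{-\tau}+\sum_j\int_0^\infty e^{-t}p_j(t)\,dt. \tag{13}$$

Let $g_{s\tau j}(t)=e^{L_{sj}}-e^{t-\tau}$ on $[\tau,\tau+L_{sj})$, and let it be zero elsewhere. Then

$$A_se^{-\tau}=\sum_j\int_0^\infty e^{-t}g_{s\tau j}\,dt,\qquad \min(p_j,3B)=3B-\max_{(s,\tau)}g_{s\tau j},$$

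where an empty maximum is zero. So (13) equals

$$\sum_j\Big\{3B+\int_0^\infty e^{-t}\Big[\Big(\sum_{(s,\tau)}g_{s\tau j}-\max_{(s,\tau)}g_{s\tau j}\Big)+\max(p_j-3B,0)\Big]dt\Big\}.$$

Both terms in the square bracket are non-negative. The first vanishes almost everywhere exactly when the intervals of $j$ are disjoint. The second is always zero if $j$ is not a track. For a track, it vanishes almost everywhere exactly when the intervals cover $[0,\infty)$. Thus (13) is at least $3B$ times the number of clients, with equality exactly for perfect schedules.

Finally, given a perfect schedule, supply client $j$ by continuous conversion from $s$ during each interval $[\tau,\tau+L_{sj})$, and by direct installation at other times. This requires $\sum_jL_{sj}$ units of $s$ at time $\tau$. The resulting policy costs exactly (13). ∎

### 4.2. Phase machines

Let $\lambda=\ln2$ and $\alpha=\ln3$. A *phase machine* has finitely many states, one of them initial, and $K\ge3$ real registers $u_0,\dots,u_{K-1}$, where $u_0$ is always zero. The initial register values lie in $[-\lambda,\lambda]$ and are integer combinations of $\lambda$ and $\alpha$.

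The machine has finitely many *rules*. A rule $\rho$ leads from one state to another. It requires the conditions

$$u_j-u_i\ge\gamma_\rho(i,j)\qquad(i\ne j), \tag{14}$$

and then adds $w_i(\rho)\in\{0,\pm\alpha,\pm(\alpha-2\lambda)\}$ to $u_i$, with $w_0(\rho)=0$. Note that $|w_i(\rho)|\le2\lambda$.

If $i$ or $j$ is 0, then $\gamma_\rho(i,j)=-\lambda$. Thus every rule requires all registers to lie in $[-\lambda,\lambda]$. For other pairs, $\gamma_\rho(i,j)$ is either $0$, which tests $u_i\le u_j$, or $-2\lambda$, which adds no condition.

A *run* is an infinite sequence of rules $\rho_0,\rho_1,\dots$ that can be applied in turn from the initial state. We write $u_i(m)$ for the register values before $\rho_m$.

**Lemma 6.** *From a phase machine one can construct lives whose perfect schedules correspond one-to-one to its runs. There is a supplier $(0,\rho)$ for each rule $\rho$, and it is installed exactly at the times $20\lambda(mK+1)$ for which $\rho_m=\rho$. The number of types does not depend on the initial register values.*

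*Proof:* Put $G=20\lambda$ and take tracks $0,\dots,K-1$. A starting supplier $\sigma$ has life $(i+1)G+u_i(0)$ on track $i$. For each $i$ and $\rho$, a supplier $(i,\rho)$ has life $KG+w_i(\rho)$ on track $i$ and life zero on the other tracks.

For each pair of distinct suppliers $s,s'$ add one further client. On it $s$ has life $D(s,s')>0$, $s'$ has life $D(s',s)>0$, and all other lives are zero. Disjointness on this client means that an installation of $s$ excludes any further installation of $s$ or $s'$ for a time $D(s,s')$, and symmetrically. Put

$$D\big((i,\rho),(j,\rho')\big)=\begin{cases}(j-i)G+\gamma_\rho(i,j), & j>i,\\ (K+j-i)G+\gamma_\rho(i,j)+w_j(\rho), & j<i,\end{cases} \tag{15}$$

and $D=\lambda$ for all other ordered pairs. We make three exceptions, in which $D=2G$:

- from $(i,\rho)$ to $(i+1,\rho')$, when $\rho'\ne\rho$;
- from $(K-1,\rho)$ to $(0,\rho')$, when $\rho'$ does not begin in the state where $\rho$ ends;
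- from $\sigma$ to $(0,\rho')$, when $\rho'$ does not begin in the initial state.

Every $D$ is at most $KG-2\lambda$. Every life is an integer combination of $\lambda$ and $\alpha$, so its exponential is rational.

*From runs to schedules.* Install $\sigma$ at time 0. In *round* $m$, install $(i,\rho_m)$ for each $i$ at time

$$t(m,i)=(mK+i+1)G+u_i(m).$$

Each track is then covered without overlap. For $j>i$, the requirement $t(m,j)-t(m,i)\ge D$ is exactly (14). For $j<i$, so is the requirement $t(m+1,j)-t(m,i)\ge D$. Installations that are $K$ or more places apart are separated by at least $KG-2\lambda$. The first installation after $\sigma$ comes at time $G$, and its rule begins in the initial state. So all exclusions are respected and the schedule is perfect.

*From schedules to runs.* Take a perfect schedule. Every track needs an interval starting at time 0. Distinct suppliers cannot be installed simultaneously, so $\sigma$ is installed at time 0.

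Suppose that rounds $0,\dots,m-1$ have the form above, with matching states, and that (14) has been verified up to round $m-2$. Then $|u_i(m)|\le5\lambda$. The current interval on track $i$ ends at $t(m,i)$, so a supplier serving that track is installed at that time. These times increase with $i$, and each exceeds the preceding installation time by between $G/2$ and $3G/2$.

None of these installations is of $\sigma$. For $i<K-1$, the time $t(m,i)$ lies in the current interval of track $K-1$. The time $t(m,K-1)$ lies in the new interval of track 0. In either case $\sigma$ would cause an overlap.

Since the gaps are less than $2G$, the three exceptions force all $K$ installations to carry one rule $\rho_m$, which begins in the correct state. Then (15) yields (14) for round $m-1$. By induction the schedule contains the schedule of a run. It contains nothing else, since any further installation would overlap on a track. ∎

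### 4.3. Simulation of counter programs

A *counter program* acts on finitely many non-negative integer variables. An instruction may add one to a variable, test a variable for zero and subtract one if it is not zero, choose freely between two continuations, or stop. Such programs can perform any computation [10].

The conditions (14) are weak inequalities, so they cannot state directly that a register is non-zero. We overcome this by keeping a record of how close to zero a non-zero counter can be.

**Lemma 7.** *From a counter program and its input one can construct a phase machine whose runs correspond one-to-one to the infinite computations of the program. The instructions executed and the choices made can be read from the sequence of rules. Only the initial register values depend on the input.*

*Proof:* For an integer $k$, let $\langle k\rangle$ be the number in $(-\lambda,\lambda)$ congruent to $k\alpha$ modulo $2\lambda$, and put $N(k)=|\langle k\rangle|$. Since $\alpha/\lambda$ is irrational, this is well defined. For the same reason $N$ is injective on the non-negative integers and vanishes only at 0.

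Store a variable $k$ in two registers, as $\langle k\rangle$ and $-\langle k\rangle$. Three primitive steps are then available.

1. *Add or subtract one.* To add one, provide two rules which add $\alpha$ and $\alpha-2\lambda$ respectively to the first register, and the opposite amount to the second. Exactly one of them leaves the registers in $[-\lambda,\lambda]$. After the other, no rule applies. Subtraction is symmetric.
2. *Verify $k=0$.* Require each of the two registers to be at most the other.
3. *Verify $N(h)\le N(k)$, where $h\ne0$.* One rule requires both registers of $h$ to be at most the first register of $k$. Another does the same with the second register of $k$. Exactly one rule applies if the inequality is true, and neither applies if it is false.

Introduce variables $R$ and $h$, and two scratch variables $g$ and $g'$. Between instructions we maintain the following invariant: every program variable is at most $R$, the scratch variables are zero, and $h$ minimizes $N$ on $\{1,\dots,R\}$. Suitable initial values can be computed from the input.

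For $0\le k\le R$, we have $k\ne0$ if and only if $N(h)\le N(k)$. So both outcomes of a zero test can be verified, and only the true one is possible.

Before each instruction, raise $R$ by one as follows.

- Copy $R$ into $g$, by counting $R$ down into $g$ and $g'$ and then counting $g'$ back into $R$. All values tested are at most the old value of $R$.
- Add one to $R$ and to $g$. Now $g>h$, so exactly one of $N(g)\le N(h)$ and $N(h)\le N(g)$ can be verified.
- In the first case, interchange the roles of $g$ and $h$, and record the interchange in the state. In either case $h$ now minimizes $N$ on the enlarged range.
- Count $g$ down to zero, using the new $h$ for the tests.

Then execute the instruction, which preserves the invariant. A free choice is represented by two rules, and a stop by a state with no rules.

Each instruction is thus simulated by finitely many rules. Apart from the program's own free choices, every alternative is blocked at once or at the next step. ∎

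### 4.4. Proof of Theorem 2

(a) We use a classical diagonal construction (see [5]). Consider a counter program that freely chooses bits $a_0,a_1,\dots$. After choosing $a_m$, it runs Turing machine number $k$ on input $k$ for $m$ steps, for each $k\le m$. It stops if some machine $k$ has halted with output $a_k$.

Infinite computations exist, since each $a_k$ can be chosen to differ from the output of machine $k$, if there is one. None has a computable bit sequence: if machine $k$ computed the sequence, it would output $a_k$ on input $k$, and the program would stop.

Apply Lemmas 7, 6 and 5. The resulting instance has optimal policies, and the schedule of each encodes an infinite computation. From a computable optimal policy we could find each $\rho_m$, by waiting until an installation of some supplier $(0,\rho)$ is listed near time $20\lambda(mK+1)$. We could then compute the bits, which is a contradiction.

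(b) Fix a deterministic counter program for which it is undecidable whether it stops on a given input [10]. In its phase machine, give the stopping state a single rule $\rho^*$ that returns to that state and changes nothing.

For each input there is now exactly one run, and hence exactly one perfect schedule. The number of types does not depend on the input. Take $(0,\rho^*)$ as type 1. By Lemma 5, optimal policies install this type if and only if the program stops. ∎

## 5. A Numerical Example

We illustrate Theorem 1 with $\beta=0.8$, the discount factor used in the example of [4]. Let

$$g(z)=\begin{cases}6z/5, & 0\le z\le5/6,\\ 6(1-z), & 5/6\le z\le1.\end{cases}$$

The upward slope is $6/5$, which is less than $1/\beta=5/4$, so the theorem applies with $f=g$.

Call installation $k$ *small* if $z_k>5/6$. By part (c), this means that its size is below a fixed level. Both branches of $g$ are affine maps onto $[0,1]$. Hence, if the initial capacity of type 2 is uniformly distributed on $[0,\delta^4]$, successive installations are small independently, each with probability $1/6$. Although demand is steady and the optimal policy is unique, the small installations occur like the sixes in the throws of a die.

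For an example with zero initial capacities, put $f(z)=\frac12(1+g(2z-1))$ on $[\frac12,1]$, and let $f$ be affine on $[0,\frac12]$ with $f(0)=1/\sqrt2$. The largest upward slope is again $6/5$. From $z_0=0$, the numbers $2z_k-1$ for $k\ge1$ form the orbit of $\sqrt2-1$ under $g$.

This orbit consists of irrational numbers, while every periodic point of $g$ is rational, so it never lands on a cycle. Both slopes of $g$ exceed one in absolute value, so it cannot converge to a cycle without landing on it. The installation sizes of the unique optimal policy therefore approach no repeating pattern of any length.

## 6. Conclusions

Manne's constant cycle has no general counterpart for convertible equipment with concave costs. With two types, the unique optimal policy can iterate any prescribed Lipschitz map of an interval, and it can be chaotic under arbitrarily mild discounting. With sufficiently many types and only fixed charges and linear costs, there may be no optimal policy that an algorithm can produce.

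Both theorems concern exact optimality for specially chosen data. They do not rule out good cyclic approximations, and they do not affect the finite horizon algorithms of [4] and [7]. They also leave open the structure of optimal policies for two types with exactly fixed-charge-plus-linear or power costs, including Kalotay's original model, in which general-purpose capacity is reassigned freely.

## References

[1] Bean, J.C. and Smith, R.L.: Optimal Capacity Expansion Over an Infinite Horizon. *Management Science*, Vol. 31 (1985), pp. 1523-1532.

[2] Boldrin, M. and Montrucchio, L.: On the Indeterminacy of Capital Accumulation Paths. *Journal of Economic Theory*, Vol. 40 (1986), pp. 26-39.

[3] Erlenkotter, D.: A Dynamic Programming Approach to Capacity Expansion with Specialization. *Management Science*, Vol. 21 (1974), pp. 360-362.

[4] Fong, C.O.: *Optimal Installation of Several Related Equipment with Conversion Possibility*. University of Malaya.

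[5] Jockusch, C.G., Jr. and Soare, R.I.: $\Pi^0_1$ Classes and Degrees of Theories. *Transactions of the American Mathematical Society*, Vol. 173 (1972), pp. 33-56.

[6] Kalotay, A.J.: Capacity Expansion and Specialization. *Management Science*, Vol. 20 (1973), pp. 56-64.

[7] Lee, S.-B. and Luss, H.: Multifacility-Type Capacity Expansion Planning: Algorithms and Complexities. *Operations Research*, Vol. 35 (1987), pp. 249-253.

[8] Luss, H.: Operations Research and Capacity Expansion Problems: A Survey. *Operations Research*, Vol. 30 (1982), pp. 907-947.

[9] Manne, A.S.: Capacity Expansion and Probabilistic Growth. *Econometrica*, Vol. 29 (1961), pp. 632-649.

[10] Minsky, M.L.: *Computation: Finite and Infinite Machines*. Prentice-Hall, Englewood Cliffs, New Jersey, 1967.

[11] Miller, J.S.: Decidability and Complexity Results for Timed Automata and Semi-linear Hybrid Automata. *Hybrid Systems: Computation and Control*, Lecture Notes in Computer Science, Vol. 1790, Springer, 2000.

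[12] Nishimura, K., Sorger, G. and Yano, M.: Ergodic Chaos in Optimal Growth Models with Low Discount Rates. *Economic Theory*, Vol. 4 (1994), pp. 705-717.

[13] Smith, R.L.: Turnpike Results for Single Location Capacity Expansion. *Management Science*, Vol. 25 (1979), pp. 474-484.
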